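# Can a Better Initialization Replace Overparameterization? A Sharp Answer for XOR Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

One explanation for the advantage of wide networks is that their many random filters explore more features at initialization. Independent filters often land on the same feature, so a small network with well-spread filters might do equally well. We answer this question for max-pooling networks on the XOR detection problem of Brutzkus and Globerson. In their two-dimensional problem, spreading works: a width-4 network initialized as a cross learns the target with probability one. With $2n$ positive patterns in $\mathbb R^r$, it does not. Width 2 represents the target, and a small IID Gaussian initialization learns it from two examples at width $(2+o(1))n\log n$. We prove that every data-independent initialization of total norm at most $\kappa\sqrt r$ fails at width $(2-\epsilon)n\log n$, however its filters are correlated. Nor can it improve, to first order, on the Gaussian error curve $e^{-k/2n}$ at smaller widths $k$. The norm condition is tight up to the constant $\kappa=\kappa(\epsilon)$: at total norm $21\sqrt r$, width $O(\log n)$ suffices.

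## 1 Introduction

A network that is large enough to fit its training set often generalizes better when it is made larger still. Brutzkus and Globerson (2019) proved this for a convolutional network on a task they call XOR detection (XORD). Each filter commits to the pattern that it prefers at initialization. A small network can fit the data while some relevant pattern has no filter, and it then errs on inputs where that pattern is the only evidence. A large network has a filter for every pattern.

In this account the small network has enough filters, and it fails because they happen to duplicate one another. This suggests that the culprit is the independence of the initial filters. We do not know the patterns in advance, but we are free to choose filters that are orthogonal, mirrored, or arranged in any spherical code. Can such a design remove the need for overparameterization?

A negative answer has to cover every joint distribution of the filters, and symmetry is not enough for this. Symmetry says that each filter prefers each pattern with the same probability. That is consistent with a perfect assignment of filters to patterns, and in two dimensions a perfect assignment is indeed possible. Our results are as follows.

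1. **In the plane, design replaces width.** The generalization gap of the original XORD problem disappears under a mirrored initialization (Theorem 3.1).
2. **In high dimension, no arrangement of directions helps.** With $2n$ positive patterns, the threshold width is $(2+o(1))n\log n$, both for IID filters and for the best data-independent initialization of moderate norm. Below the threshold, IID filters have the optimal error to first order (Theorems 5.2 and 5.3).
3. **Scale does help.** In dimension $r$, raising the total initial norm from a small multiple of $\sqrt r$ to a large one lowers the required width from $n\log n$ to $O(\log n)$ (Theorem 5.5).

The main step is a geometric statement (Theorem 5.1). Take any $(2-\epsilon)n\log n$ rays from the center of an $n$-dimensional cube, and rotate the cube at random. With high probability, some facet is hit by no ray.

## 2 Related Work

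Brutzkus and Globerson (2019) show that on XORD, width $k\ge120$ recovers the target with high probability, whereas width 2 reaches a bad global minimum with probability at least about $33/48$. Brutzkus and Globerson (2021) analyze max-pooling networks on orthogonal patterns in higher dimension. Edelman et al. (2023) study how width supplies lucky neurons for sparse parities. These works draw the neurons independently.

The closest result on the required width is due to Şimşek et al. (2025). For $n$ orthogonal index vectors and the correlation loss, they show that $(1+\epsilon)n\log n$ independent neurons find all the vectors, while $O(n)$ independent neurons fail with constant probability. Theorem 5.1 gives a matching lower bound without independence (Remark 5.6). We know of no earlier sharp width threshold for feature learning that holds against all data-independent initializations.

Correlated initializations are known to help elsewhere. Orthogonal weights reduce the width needed to train deep linear networks (Hu et al., 2020) and the variance of random features (Yu et al., 2016). Mirrored filters were proposed by Balduzzi et al. (2017).

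Our assignment of filters to patterns is the cross-polytope hash, whose pairwise collisions were analyzed by Andoni et al. (2015). We also need to bound how much of a sphere small caps can cover. Hoehner and Kur (2025) do this for equal antipodal caps by passing to Gaussian space and applying Šidák's inequality, and we follow their passage to Gaussian space. Mulgund (2026a,b) proves sharp one-sided comparisons for Gaussian maxima. We need unequal thresholds, so we include a short proof of a suitable approximate inequality (Lemma B.1). Like Mulgund's first paper, it uses tilted truncated Gaussians. We use it only as a tool and claim no priority for it.

## 3 Warm up: XORD in the Plane

### 3.1 Problem Formulation

**Neural Architecture:** An input $x=(x_1,\dots,x_d)$ is a list of patterns in $\mathbb R^r$. Let $\sigma(z)=\max\{z,0\}$ and $h_x(w)=\max_j\sigma(w\cdot x_j)$. The network of width $k$ is
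$$N_W(x)=\sum_{i=1}^k\Big[h_x(w^{(i)})-h_x(u^{(i)})\Big].$$
The gradient $\nabla h_x(w)$ is a maximizing pattern if $h_x(w)>0$, and is $0$ otherwise.

**Data:** Here $r=2$. The positive patterns are $\pm p_1=\pm(1,1)/\sqrt2$, and the negative patterns are $\pm q=\pm(1,-1)/\sqrt2$. The target $f^*(x)$ is $1$ if $x$ contains a positive pattern, and $-1$ otherwise. A positive point is *diverse* if it contains all the patterns, and a negative point is diverse if it contains both $q$ and $-q$. We write $x^+,x^-$ for such points. A training set is diverse if all its points are. A network *recovers* $f^*$ if its sign is correct on every input.

**Training Algorithm:** The training set $S=S_+\cup S_-$ has $m\ge1$ points of each class. Gradient descent runs on
$$\ell(W)=\frac1m\sum_{x\in S_+}\sigma\big(\gamma-N_W(x)\big)+\frac1m\sum_{x\in S_-}\sigma\big(1+N_W(x)\big)$$
with step $\eta=c/k$, where $c\le1/40$. This is the setting of Brutzkus and Globerson, up to a normalization of the patterns that rescales $\eta$ by 2.

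### 3.2 Spreading the Filters Closes the Gap

**Theorem 3.1. Design Replaces Width in the Plane.** *Let $S$ be diverse, let $\gamma\ge8$, and let $v$ be a uniformly random vector of length $\eta/4$.*

1. *Let $k=4$, and let $w_0^{(i)}=u_0^{(i)}$ be $v$ rotated by $i\cdot90^\circ$. With probability one, gradient descent reaches a global minimum that recovers $f^*$.*
2. *Let $k=2$ and $w_0^{(i)}=u_0^{(i)}=(-1)^iv$. Gradient descent reaches a global minimum with probability $1/2$, and almost surely on this event it recovers $f^*$.*

Both initializations are rotation invariant, so they use no knowledge of the patterns. The cross works because, however it is turned, each of the four patterns is preferred by exactly one of its arms. The proof is in Appendix A.

## 4 The XORD$_n$ Problem

**Data Generating Distribution:** Let $p_1,\dots,p_n,q$ be a uniformly random orthonormal system in $\mathbb R^r$, where $r\ge n+1$, and let $d\ge2n+2$. The positive patterns are $P=\{\pm p_1,\dots,\pm p_n\}$ and the negative patterns are $\pm q$. The other definitions are unchanged. Width 2 still represents $f^*$: take $w^{(1)}=-w^{(2)}=2\sum_jp_j$ and $u^{(1)}=-u^{(2)}=q/2$.

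For $p\in P$, let $x_p$ be a point whose set of patterns is $\{p,q,-q\}$. We say that $p$ is *isolated* in $x_p$. Let $\operatorname{err}(W)$ be the fraction of $p\in P$ for which $N_W(x_p)\le0$.

Under the distribution $\mathcal D_\rho$, the labels are equally likely and negative points are diverse. A positive point is diverse with probability $1-\rho$, and is otherwise $x_p$ for a uniform $p\in P$. Thus the test error is at least $\frac\rho2\operatorname{err}(W)$. Taking $\rho=0$ gives diverse training sets.

**Initialization:** An initialization is *oblivious* if $W_0$ is independent of the patterns and the sample. Its filters may depend on each other in any way. Its *total norm* is $\sum_i\|w_0^{(i)}\|$. For rotation-invariant initializations, our results also hold for every fixed choice of the patterns.

**Training Algorithm:** Our upper bounds are for gradient descent. Our lower bound allows any *gradient method*, meaning any rule of the form
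$$w^{(i)}_{t+1}=\lambda\, w^{(i)}_t+\sum_{t'\le t}\ \sum_{(x,y)\in S}a_{t',x}\;y\,\nabla h_x(w^{(i)}_{t'}),\qquad 0<\lambda\le1,\quad a_{t',x}\ge0. \tag{1}$$
The coefficients may depend on $i$, $t$ and the data, and the filters $u^{(i)}$ may be updated arbitrarily. This includes SGD, heavy-ball momentum, weight decay and per-filter step sizes.

**Notations:** The *favorite* of a nonzero vector $v$ is the pattern $p\in P$ maximizing $v\cdot p$. It is almost surely unique. A family of vectors *misses* $p$ if $p$ is the favorite of none of them. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly in everything except the fixed constants $\epsilon,\delta\in(0,1)$.

## 5 XORD$_n$ Theoretical Analysis

### 5.1 Independent Filters Explore Optimally

Independent Gaussian filters miss a fraction of about $e^{-k/2n}$ of the patterns. The next theorem shows that every arrangement misses essentially as many. The matrix $Q$ will let us find missed patterns to which the initial network responds weakly.

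**Theorem 5.1. Limits of Exploration.** *There is $C=C(\epsilon,\delta)$ with the following property. Fix nonzero vectors $v_1,\dots,v_k\in\mathbb R^n$ with $k\le(2-\epsilon)n\log n$, and a positive semidefinite matrix $Q$. Let $p_1,\dots,p_n$ be a uniformly random orthonormal basis of $\mathbb R^n$. W.h.p., at least*
$$(1-\delta)\,2n\,e^{-(1+\delta)k/2n}$$
*patterns $p\in P$ are missed and satisfy $p^\top Qp\le C\operatorname{tr}(Q)/n$.*

The proof, in Appendix C, reveals all but a small fraction of the basis. A hidden pattern can then be the favorite of $v_i$ only if it lies in a certain small cap, and small caps of total measure $\Lambda$ leave about $e^{-\Lambda}$ of the sphere uncovered. The difficulty is that the sizes of the caps are random and dependent. We show that crowds of nearly parallel vectors find few patterns, and that once these crowds are removed, $\Lambda$ is at most about $k/2n$.

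### 5.2 Overparameterized Network

**Theorem 5.2. IID Initialization.** *Let $S$ be diverse, $k\ge\log n$ and $\gamma\ge n^2$. Initialize all weights as IID centered Gaussians with standard deviation $0<\sigma_g\le\eta/(16\sqrt{rk})$. W.h.p., gradient descent reaches a global minimum $W$ in $O(\gamma/c)$ steps, this minimum is correct on all negative points, and*
$$\operatorname{err}(W)\le(1+\delta)\,e^{-(1-\delta)k/2n}.$$
*If $k\ge(2+\epsilon)n\log n$, then w.h.p. $W$ recovers $f^*$.*

The proof is in Appendix A. Note that the training loss reaches zero far below the width at which $f^*$ is recovered.

### 5.3 Small Network

Our main result matches both conclusions of Theorem 5.2.

**Theorem 5.3. Every Oblivious Initialization.** *There is $\kappa=\kappa(\epsilon,\delta)>0$ with the following property. Draw $m$ points of each class from $\mathcal D_\rho$, and assume that*
$$k+\rho m\le(2-\epsilon)\,n\log n.$$
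*Take any $\gamma$ and any oblivious initialization of total norm at most $\kappa\sqrt r$. W.h.p., every global minimum $W$ reached by a gradient method satisfies*
$$\operatorname{err}(W)\ge(1-\delta)\,e^{-(1+\delta)(k+\rho m)/2n}.$$
*In particular, it does not recover $f^*$.*

The proof, in Appendix D, shows that training never strengthens the response to a missed pattern unless the sample isolates it.

For example, take a diverse training set and $k=2n$. Filters pointing along a basis and its negative would assign one filter to each pattern if the basis were aligned with the data. Without this alignment, they leave at least a $1/e-o(1)\approx37\%$ fraction of the patterns undetected, and so does every other design. The norm condition is much weaker than that of Brutzkus and Globerson, whose initialization typically has total norm below 1.

### 5.4 A Sample Complexity Gap

The gap in the planar problem depends on the initialization. The following one holds for all initializations in Theorem 5.3, and it grows with $n$ at fixed accuracy and confidence.

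**Corollary 5.4.** *Fix $\rho\in(0,1)$. At width $k\ge(2+\epsilon)n\log n$, the algorithm of Theorem 5.2 attains zero test error on $\mathcal D_\rho$ from two examples, with probability at least $1-\rho-o(1)$. For every oblivious initialization of total norm at most $\kappa(\epsilon)\sqrt r$, the global minima reached by gradient methods w.h.p. have:*

1. *nonzero test error, if $k\le(2-2\epsilon)n\log n$ and $m\le\epsilon n\log n/\rho$;*
2. *test error at least $\rho/6$, if $k\le n$ and $m\le n/\rho$.*

*Proof.* For $m=1$, the sample is diverse with probability $1-\rho$, and Theorem 5.2 applies. Both lower bounds follow from Theorem 5.3 with a small fixed $\delta$, using $1/(2e)>1/6$. ∎

### 5.5 Large Initialization

Sufficiently large initial filters respond to every pattern, including those that training never touches. This shows that the order $\sqrt r$ in Theorem 5.3 cannot be improved. The proof is in Appendix A.

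**Theorem 5.5. Scale Replaces Width.** *Let $S$ be diverse. In each of the following cases, gradient descent w.h.p. reaches a global minimum that recovers $f^*$.*

1. *$k=\lceil400\log n\rceil$ and $\gamma\ge84\sqrt r$. The $w_0^{(i)}$ are IID $\mathcal N(0,(20/k)^2I)$, and the $u_0^{(i)}$ are as in Theorem 5.2. The total norm is w.h.p. at most $21\sqrt r$.*
2. *$k=2$ and $\gamma\ge16n^2\sqrt r$. We take $w_0^{(1)}=-w_0^{(2)}\sim\mathcal N(0,n^4I)$, and $u_0^{(1)}=-u_0^{(2)}$ uniformly random of length $\eta/4$.*

**Remark 5.6.** Theorem 5.1 also applies beyond max-pooling. In the orthogonal model of Şimşek et al. (2025) with an even target activation, each neuron converges, up to sign, to the index vector with which it has the largest absolute initial correlation. Apply Theorem 5.1 to the neurons and their negatives, projected on the span of $n$ random orthonormal index vectors. It shows that $(1-\epsilon)n\log n$ obliviously initialized neurons w.h.p. miss an index vector. Their bound of $(1+\epsilon)n\log n$ is therefore optimal over all oblivious initializations.

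## 6 Conclusions

In planar XOR detection, the advantage of a wide network can be obtained by spreading a few filters. In high dimension it cannot: independent filters already explore as well as any data-independent design, including the leading constant. An oblivious initialization can save width only through a total norm of order $\sqrt r$ or more.

Our lower bound assumes orthogonal patterns, fixed output weights and updates of the form (1). It does not cover optimizers that mix different filters, precondition individual coordinates, or resample filters during training. Whether these can explore with fewer filters remains open.

## A Proofs of Theorems 3.1, 5.2 and 5.5

### A.1 Dynamics on a Diverse Training Set

On a diverse set, the loss is that of the two points $x^+,x^-$. For each initial filter, the absolute values of its coordinates along $p_1,\dots,p_n,q$ are almost surely distinct and not integer multiples of $\eta$. We assume this below.

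The *top pattern* of a filter is the pattern in $P\cup\{\pm q\}$ with which it has the largest inner product. Call $w^{(i)}$ *useful* if its initial top pattern is positive, and *idle* otherwise. Let $k_p$ count the useful filters with top pattern $p$, and let $k_+=\sum_pk_p$.

**Lemma A.1. Convergence.** *Let $\gamma\ge2$ and $k_+\ge k/2$. Assume that initially the useful filters have norm at most $\gamma/4k$, all other filters have norm less than $\eta/2$, and each sign of $u_0^{(i)}\cdot q$ occurs at least $k/4$ times. Then gradient descent reaches zero loss in $O(\gamma/c)$ steps. The resulting network is correct on all negative points. It is correct on all points containing $p\in P$ if*
$$k_p\gamma\ge2k\qquad\text{or}\qquad\sum_i\sigma(w_0^{(i)}\cdot p)\ge2.$$

*Proof.* Write $N_t^\pm=N_{W_t}(x^\pm)$. Let $\alpha_t=\mathbf 1[N_t^+<\gamma]$, $\beta_t=\mathbf 1[N_t^->-1]$ and $Z_t=\sum_{t'<t}(\beta_{t'}-\alpha_{t'})$. The norm bounds give $\alpha_0=\beta_0=1$.

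*Individual filters.* For a useful filter with top pattern $p$, only $a=w\cdot p$ and $b=w\cdot q$ change:
$$a\leftarrow a+\eta\alpha_t,\qquad b\leftarrow b-\eta\beta_t\operatorname{sign}b.$$
For $t\ge1$ we have $a_t>\max\{|b_0|,\eta\}\ge|b_t|$, so its top pattern remains $p$.

For an idle filter, only $b$ changes, by $\eta(\alpha_t-\beta_t)\operatorname{sign}b$. Since $b_t\in b_0+\eta\mathbb Z$ and $|b_0|<\eta/2$, we have $|b_t|\ge|b_0|$. Its top pattern therefore remains negative.

For a filter $u$, let $q'=\operatorname{sign}(u_0\cdot q)\,q$. If its initial top pattern is $q'$, then $u_1=u_0$. If it is $p\in P$, then $u_1=u_0-\eta p+\eta q'$. In both cases $u_1$ has top pattern $q'$, and $u_1\cdot q'<3\eta/2$. As long as $Z$ stays nonnegative, it follows that $u_t=u_1+\eta Z_tq'$, with top pattern $q'$. If $Z_t=0$, then $N_t^-\ge-3c/2$, so $\beta_t=1$. Hence $Z$ never becomes negative.

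Let $A_t$ and $B_t$ be the sums of $a$ and $|b|$ over the useful filters. Let $X_t$ be the sum of $|b|$ over the idle filters, and let $Y_t=\sum_i|u_t^{(i)}\cdot q|$. For $t\ge1$,
$$N_t^+=A_t+X_t-Y_t,\qquad N_t^-=B_t+X_t-Y_t,\qquad Y_t=Y_1+cZ_t,\qquad Y_1\le 3c/2.$$

*First phase.* Until the first time $t_0$ with $\alpha_{t_0}=0$, we have $Z_t=0$ and $\beta_t=1$. During this phase $A_t$ grows linearly and $X_t$ is constant, so $t_0$ is finite. From $\gamma\le N_{t_0}^+\le\gamma/4+ct_0$ we get $\eta t_0\ge3\gamma/4k$. Thus, for all $t\ge t_0$, every useful filter satisfies
$$a_t\ge3\gamma/4k,\qquad |b_t|\le\eta. \tag{2}$$

*Second phase.* A step with $\alpha_t=1$ changes $N^+$ by an amount in $[0,2c]$, and a step with $\alpha_t=0$ changes it by an amount in $[-2c,0]$. Any step changes $N^-$ by at most $2c$, and a step with $\beta_t=0$ does not decrease it. So for $t\ge t_0$,
$$|N_t^+-\gamma|\le2c,\qquad N_t^-\ge-1-2c.$$
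Since $A_t=N_t^+-N_t^-+B_t$, we obtain $A_t\le\gamma+1+5c$. We also obtain $A_t\ge\gamma+1-2c$ whenever $\beta_t=0$.

Now $A_t$ is nondecreasing, and it grows by $\eta k_+\ge c/2$ whenever $\alpha_t=1$. There are therefore at most 14 steps with $(\alpha_t,\beta_t)=(1,0)$. No other step raises $\max\{|b|,\eta\}$ for an idle filter, so idle filters have $|b|\le15\eta$. Hence
$$B_t+X_t\le8c,\qquad Y_t\le1+10c\le5/4. \tag{3}$$
The bound on $A_t$ allows $O(\gamma/c)$ steps with $\alpha_t=1$. The number of steps with $\beta_t=1$ exceeds their number by $Z_t=O(1/c)$. So the loss is zero at some time $T=O(\gamma/c)$.

*Classification.* The point $x^-$ is classified correctly at time $T$. Also $Y_T\ge1$, so $cZ_T\ge1-3c/2$. On a point containing only $q$, or only $-q$, the output is at most $8c-(1-3c/2)/4<0$.

On a point containing $p$, the output is at least $\sum_i\sigma(w_T^{(i)}\cdot p)-5/4$ by (3). If $k_p\gamma\ge2k$, this sum is at least $3/2$ by (2). The sum is also at least its initial value, because no coordinate $w\cdot p_j$ shrinks or changes sign. ∎

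### A.2 Finishing the Proofs

*Proof of Theorem 3.1.* For the cross, $k_{p_1}=k_{-p_1}=1$, and each sign of $u\cdot q$ occurs twice. Lemma A.1 applies because $\gamma\ge8=2k$. For the mirrored pair, both filters are useful with probability $1/2$, and the lemma applies again. Otherwise both are idle and their top patterns remain negative. Then $N_t^+\le N_t^-$ at all times, so the loss is never zero. ∎

*Proof of Theorem 5.2.* The top patterns are independent and uniform among the $2n+2$ patterns. The hypotheses of Lemma A.1 hold w.h.p. by Markov's inequality, Hoeffding's inequality and the Gaussian norm tail.

If $k>n^2/2$, a Chernoff bound gives $k_p\ge k/(4n+4)\ge2k/\gamma$ for all $p$ w.h.p., so $f^*$ is recovered. Otherwise, the lemma covers every $p$ with $k_p\ge1$. The number of patterns with $k_p=0$ has mean at most $2ne^{-k/(2n+2)}$. Its variance is at most its mean, by negative correlation. The error bound follows from Chebyshev's inequality when $k\le n\log n$, and from Markov's inequality otherwise. For $k\ge(2+\epsilon)n\log n$, the mean is $o(1)$. ∎

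*Proof of Theorem 5.5.* All the $w^{(i)}$ are useful with probability at least $1-k/(n+1)$. W.h.p., their norms are at most $21\sqrt r/k$ in the first case and $2n^2\sqrt r$ in the second. So the hypotheses of Lemma A.1 hold w.h.p., and it remains to check that $\sum_i\sigma(w_0^{(i)}\cdot p)\ge2$ for all $p$.

In the first case, $w_0^{(i)}\cdot p\ge20/k$ with probability greater than $0.15$. By Hoeffding's inequality, at least $k/10$ filters satisfy this, except with probability $e^{-k/200}\le n^{-2}$. A union bound over $P$ finishes this case. In the second case, $\min_j|w_0^{(1)}\cdot p_j|\ge2$ with probability $1-O(1/n)$. ∎

## B Half-Spaces and Caps

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Let $g$ be a standard Gaussian vector in $\mathbb R^s$, and let $\mu$ be the uniform probability measure on the unit sphere.

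**Lemma B.1. Half-Spaces.** *For each $\delta>0$ there is $t_*$ such that, for any finite family of unit vectors $v_i$ and thresholds $t_i\ge t_*$,*
$$\mathbb P[v_i\cdot g\le t_i\text{ for all }i]\ge\exp\Big(-(1+\delta)\sum_i\bar\Phi(t_i)\Big).$$

*Proof.* We begin in one dimension. Let $f$ be a probability density on $(-\infty,t]$ such that $f/\varphi$ is log-concave. Let $b=f(t)$, and let $M$ be its mean. We claim that for all $t\ge t_*(\delta)$,
$$\frac bt-bM\le(1+\delta)\frac{\varphi(t)}t. \tag{4}$$

We may assume $b>0$. The function $\psi=\varphi/\Phi$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. The function $z+\psi(z)$ is increasing, since its derivative is the variance of a truncated normal. Choose $z$ with $\psi(z)=b$. The density $f_0(y)=\varphi(y-t+z)/\Phi(z)$ on $(-\infty,t]$ satisfies $f_0(t)=b$ and has mean $t-z-b$.

The ratio $f/f_0$ is log-concave and equals 1 at $t$. So $\{f\ge f_0\}$ is an interval with right endpoint $t$, which implies $M\ge t-z-b$. The left side of (4) is therefore at most $b\,(z+b-t+1/t)$.

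If $z<t-1$, this is negative for large $t$, because $z+b\le t-1+\psi(t-1)$. If $z\ge t-1$, then $b\le\psi(t-1)$, and
$$b\le\frac{\varphi(t)\,e^{-t(z-t)}}{\Phi(t-1)},\qquad z+b-t+\frac1t\le\frac1t\,e^{t(z-t)+t\psi(t-1)}.$$
Multiplying these bounds proves (4), since $e^{t\psi(t-1)}/\Phi(t-1)\to1$.

Now delete redundant constraints so that the $v_i$ are distinct. Let $K$ be the polyhedron in the statement, let $G$ be its Gaussian measure, and let $X$ be $g$ conditioned on $K$. Let $b_i$ be the integral of the Gaussian density over $K\cap\{v_i\cdot x=t_i\}$, divided by $G$. Then $b_i=\partial\log G/\partial t_i$, and $b_i$ is also the density of $v_i\cdot X$ at $t_i$. The divergence theorem gives $\mathbb EX=-\sum_ib_iv_i$, so
$$\sum_ib_i\,\mathbb E[v_i\cdot X]=-\|\mathbb EX\|^2\le0.$$

Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence the density of $v_i\cdot X$ divided by $\varphi$ is log-concave, and (4) applies to it. Summing over $i$,
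$$\sum_i\frac{b_i}{t_i}\le(1+\delta)\sum_i\frac{\varphi(t_i)}{t_i}.$$
Thus $\log G+(1+\delta)\sum_i\bar\Phi(t_i)$ is nonincreasing along the path $t_i(\lambda)=\sqrt{t_i^2+2\lambda}$. It tends to 0 as $\lambda\to\infty$, so it is nonnegative at $\lambda=0$. ∎

**Lemma B.2. Caps.** *For each $\delta\in(0,1)$ there are $C_0,u_*>0$ such that the following holds for all large $s$. Take at most $s^2$ caps in $\mathbb S^{s-1}$, each of measure at most $u_*$, whose measures sum to $\Lambda\le2\log s$. Let $Q$ be positive semidefinite. Then the points $\theta$ that lie in no cap and satisfy $\theta^\top Q\theta\le C_0\operatorname{tr}(Q)/s$ have measure at least $(1-\delta)e^{-(1+\delta)\Lambda}$.*

*Proof.* Write the caps as $\{v_i\cdot\theta\ge a_i\}$, with unit vectors $v_i$, heights $a_i>0$ and measures $U_i$. Let $\zeta=s^{-1/4}$ and
$$\omega=\mathbb P\big[\,|\|g\|-\sqrt s|>\zeta\sqrt s\,\big]\le e^{-\Omega(\sqrt s)}.$$
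Put $t_i=(1-\zeta)\sqrt s\,a_i$ and $t_i'=(1+\zeta)\sqrt s\,a_i$. Then $\bar\Phi(t_i')\le U_i+\omega$, so all the $t_i$ exceed $t_*(\delta/2)$ if $u_*$ is small and $s$ is large.

If $t_i\le\log s$, then $\bar\Phi(t_i)\le(1+o(1))\bar\Phi(t_i')$, because $\varphi(t)/\bar\Phi(t)\le t+1$ for $t\ge0$. Otherwise $\bar\Phi(t_i)\le e^{-(\log s)^2/2}$. Hence
$$\sum_i\bar\Phi(t_i)\le(1+o(1))\Lambda+o(1).$$

We enforce the quadratic constraint with more half-spaces, using a standard net argument. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Q$. For $l\ge0$, let $E_l$ be spanned by the eigenvectors with indices in $[2^l,2^{l+1})$. Take a $\frac12$-net of the unit sphere of $E_l$ with at most $5^{2^l}$ points, and impose $z\cdot g\le T2^{l/2}$ for each of its points $z$. For a large constant $T\ge t_*(\delta/2)$, these constraints have total Gaussian tail at most $\sum_l(5e^{-T^2/2})^{2^l}\le\delta/4$. They bound the norm of the projection of $g$ on $E_l$ by $2T2^{l/2}$, and hence give
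$$g^\top Qg\le4T^2\sum_l2^l\lambda_{2^l}\le8T^2\operatorname{tr}Q.$$

Apply Lemma B.1 with $\delta/2$. For large $s$, these constraints and all the inequalities $v_i\cdot g<t_i$ hold with probability at least $(1-\delta/2)e^{-(1+\delta)\Lambda}$. If also $\|g\|\ge(1-\zeta)\sqrt s$, then $g/\|g\|$ has the required properties with $C_0=9T^2$. This last condition costs at most $\omega=o(s^{-4})$, which is negligible since $\Lambda\le2\log s$. ∎

## C Proof of Theorem 5.1

We may assume that the $v_i$ are unit vectors and that $\delta\le\epsilon/4$. Then
$$\Gamma:=2n\,e^{-(1+\delta)k/2n}\ge n^{\epsilon/4}.$$
Let $L=\sqrt{2\log n/n}$. We use the standard bound $\mu\{v\cdot\theta\ge a\}\le e^{-sa^2/2}$ on $\mathbb S^{s-1}$, for $\|v\|\le1$ and $a>0$, and the following facts. In them, $\xi\in(0,1]$ is fixed.

**(F1)** For a fixed vector $z$, we have $\max_j|z\cdot p_j|\le(1+\xi)L\|z\|$, except with probability $2n^{1-(1+\xi)^2}$. This is a union bound.

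**(F2)** For a fixed unit vector $v$ and a fixed set of at least $n/2$ indices $j$, the second largest of the $|v\cdot p_j|$ is at least $(1-\xi)L$, except with probability $\exp(-n^{\Omega(1)})$. Indeed, $(v\cdot p_j)_j$ is distributed as $g/\|g\|$ in $\mathbb R^n$. We have $\|g\|\le(1+\xi/2)\sqrt n$ except with probability $e^{-\Omega(n)}$. The $|g_j|$ are independent, and each exceeds $(1-\xi/2)\sqrt{2\log n}$ with probability at least $n^{-1+\xi/2}$.

**(F3)** If $\theta,\theta'$ are a uniformly random orthonormal pair in $\mathbb R^s$ and $f$ is bounded, then $|\operatorname{Cov}(f(\theta),f(\theta'))|\le\operatorname{Var}(f)/(s-1)$. This follows from the spectrum of the spherical Radon transform (Groemer, 1996). Its eigenvalue is 0 on harmonics of odd degree, and $(-1)^j\prod_{i=1}^j\frac{2i-1}{s+2i-3}$ on those of degree $2j$.

### C.1 Crowded Vectors Find Few Patterns

Let $\vartheta=\epsilon/48$, and call $v,v'$ *close* if $\min_\pm\|v\pm v'\|\le\vartheta$. As long as some remaining vector is close to at least $k/\log n$ remaining vectors, call it a *center* and remove all vectors close to it. This produces at most $\log n$ centers. Let $V$ be the family that remains, counted with multiplicity.

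Apply (F1) with $\xi=1$ and (F2) with $\xi=\vartheta$, and take a union bound. W.h.p., every removed vector $v$, with its center $z$ suitably signed, satisfies
$$\max_j|v\cdot p_j|\ge(1-\vartheta)L,\qquad\max_j|(v-z)\cdot p_j|\le2\vartheta L.$$
Its favorite $p$ then has $|z\cdot p|\ge(1-3\vartheta)L$. The expected number of patterns satisfying this for some center is at most $4n^{6\vartheta}\log n=o(\Gamma)$. So, w.h.p., the removed vectors have only $o(\Gamma)$ distinct favorites.

Next, fix a set $H$ of at least $n/2$ indices. Let $T_H(v)$ consist of the two indices in $H$ with the largest $|v\cdot p_j|$. If $v,v'$ are not close, then $\|v\pm v'\|\le\sqrt{4-\vartheta^2}$ for both signs. By (F1) and (F2), outside an event of probability $o(1)$, a common index $j\in T_H(v)\cap T_H(v')$ would satisfy
$$2(1-\xi)L\le|v\cdot p_j|+|v'\cdot p_j|=\max_\pm|(v\pm v')\cdot p_j|\le(1+\xi)L\sqrt{4-\vartheta^2}.$$
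This is impossible for small $\xi$. Since $V$ has at most $k^2/\log n$ ordered close pairs,
$$\sum_{v,v'\in V}\mathbb P\big[T_H(v)\cap T_H(v')\ne\emptyset\big]=o(k^2). \tag{5}$$

### C.2 The Total Measure of the Caps

Split $[n]$ into $J=\lceil10/\delta\rceil$ blocks whose sizes differ by at most one. Fix a block of size $s$, and relabel so that it consists of the indices after $h=n-s$. Let $\mathcal F$ be the sigma-field generated by $p_1,\dots,p_h$. Given $\mathcal F$, the remaining vectors form a uniformly random orthonormal basis of a known $s$-dimensional space $E$.

For $v\in V$, let $\tau_v=\max_{j\le h}|v\cdot p_j|$. Let $U_v$ be the measure of the cap $\{\theta:v\cdot\theta\ge\tau_v\}$ in the unit sphere of $E$. A pattern of the block that lies outside this cap is not the favorite of $v$. By (F2), w.h.p. all $\tau_v\ge L/2$, and then
$$\max_vU_v\le e^{-sL^2/8}=o(1). \tag{6}$$

**Lemma C.1. Concentration.** *W.h.p., $\sum_{v\in V}U_v\le(1+\delta/4)\,k/2n$.*

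*Proof.* For $j>h$, let $D_j$ count the $v\in V$ with $|v\cdot p_j|\ge\tau_v$. Put $\Delta=\mathbb E[D_{h+1}\mid\mathcal F]=2\sum_vU_v$.

A vector is counted in $D_{h+1}$ exactly when $h+1$ is its best index in $[h+1]$. The basis vectors are exchangeable, so together with (5) this gives
$$\mathbb E\Delta=\frac{|V|}{h+1},\qquad\mathbb ED_{h+1}^2=o(k^2/n).$$

Now let $H=[h+2]$. If $v$ is counted in $D_{h+1}$ and $v'$ in $D_{h+2}$, then $h+1\in T_H(v)$ and $h+2\in T_H(v')$. If these two sets are disjoint, the best indices of $v$ and $v'$ in $H$ must be exactly $h+1$ and $h+2$. In any case, $T_H(v)\times T_H(v')$ contains at most four ordered pairs of distinct indices. By exchangeability and (5),
$$\mathbb E[D_{h+1}D_{h+2}]\le\sum_{v,v'\in V}\frac{1+4\,\mathbb P[T_H(v)\cap T_H(v')\ne\emptyset]}{(h+1)(h+2)}\le(\mathbb E\Delta)^2+o(k^2/n^2).$$

The $D_j$ are exchangeable given $\mathcal F$, and the conditional variance of their sum is nonnegative. Therefore
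$$\Delta^2\le\mathbb E[D_{h+1}D_{h+2}\mid\mathcal F]+\frac{\mathbb E[D_{h+1}^2\mid\mathcal F]}{s-1}.$$
Since $s=\Theta(n)$, taking expectations gives $\operatorname{Var}\Delta=o(k^2/n^2)$. For large $n$ we have $\mathbb E\Delta\le(1+\delta/8)k/n$, and Chebyshev's inequality completes the proof. ∎

### C.3 Finishing the Proof

Condition on $\mathcal F$ such that (6) and the conclusion of Lemma C.1 hold. The caps number at most $s^2$ and have total measure at most $\log n\le2\log s$. Apply Lemma B.2 in $E$, with $\delta/4$ and with the restriction of the quadratic form $Q$, whose trace is at most $\operatorname{tr}Q$. We obtain a set $K$ that avoids all the caps and satisfies
$$\mu(K)\ge(1-\delta/4)\,e^{-(1+\delta)k/2n},\qquad\theta^\top Q\theta\le2JC_0\operatorname{tr}(Q)/n\quad\text{for }\theta\in K.$$

The number of patterns of the block in $K$ is $\sum_{j>h}f(p_j)$, where $f(\theta)=\mathbf 1_K(\theta)+\mathbf 1_K(-\theta)$. Its conditional mean is $2s\mu(K)$, which tends to infinity. By (F3), its conditional variance is at most $2s\operatorname{Var}f\le8s\mu(K)$. So w.h.p. it is at least $(1-\delta/2)\,\Gamma s/n$.

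Sum over the $J$ blocks. W.h.p., at least $(1-\delta/2)\Gamma$ patterns are missed by $V$ and satisfy the quadratic bound with $C=2JC_0$. By Section C.1, the removed vectors find only $o(\Gamma)$ of them. ∎

## D Proof of Theorem 5.3

Filters that start at zero never move under (1), so we ignore them. Almost surely, each remaining filter has a unique favorite and nonzero coordinates along all the $p_j$.

**Lemma D.1. Missed Patterns Stay Missed.** *Suppose that the filters $w_0^{(i)}$ miss $p\in P$, and that no training point isolates $p$. Under any gradient method, $\sigma(w_t^{(i)}\cdot p)\le\sigma(w_0^{(i)}\cdot p)$ for all $i$ and $t$.*

*Proof.* Fix a filter, and let $\pi_t\in(0,1]$ be the product of its first $t$ factors $\lambda$. In (1), negative points contribute only multiples of $q$. Positive points contribute nonnegative multiples of patterns that had a positive inner product with the filter. By induction, each coordinate $w_t\cdot p_j$ keeps its sign and satisfies $|w_t\cdot p_j|\ge\pi_t|w_0\cdot p_j|$. This proves the claim if $w_0\cdot p<0$.

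Otherwise, $-p$ is never a gradient. Let $p^*\ne p$ be the favorite of $w_0$. If $p$ has not been a gradient before time $t$, then
$$w_t\cdot p=\pi_t\,w_0\cdot p<\pi_t\,w_0\cdot p^*\le w_t\cdot p^*.$$
Every training point containing $p$ also contains $p^*$, so $p$ is not a gradient at time $t$ either. Thus $w_t\cdot p=\pi_t\,w_0\cdot p$ for all $t$. ∎

We may assume $\delta\le\epsilon/4$. Let $v_i$ be the projection of $w_0^{(i)}$ on the span of $P$. This span is a uniformly random $n$-dimensional subspace of $\mathbb R^r$, independent of $W_0$. By the standard concentration bound for random projections, $\|v_i\|\le2\sqrt{n/r}\,\|w_0^{(i)}\|$ for all $i$, except with probability $ke^{-\Omega(n)}$. In that case
$$R:=\sum_i\|v_i\|\le2\kappa\sqrt n.$$

Condition on $W_0$ and on the span. The $p_j$ are then a uniformly random orthonormal basis of the span. Apply Theorem 5.1 with $\delta/2$ and with $Q=\sum_iv_iv_i^\top/\|v_i\|$, whose trace is $R$. W.h.p., it gives a set $\mathcal M$ of at least $(1-\delta/2)\,2n\,e^{-(1+\delta)k/2n}$ missed patterns. By Cauchy–Schwarz, each $p\in\mathcal M$ satisfies
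$$\sum_i\sigma(w_0^{(i)}\cdot p)\le\sqrt{R\;p^\top Qp}\le R\sqrt{C/n}\le2\kappa\sqrt C<1, \tag{7}$$
where we choose $\kappa=1/(3\sqrt C)$.

Now draw the sample. For large $n$, a given pattern is isolated by no training point with probability $(1-\rho/2n)^m\ge e^{-(1+\delta)\rho m/2n}$. These events are pairwise negatively correlated, and the expected number of such patterns in $\mathcal M$ is at least $n^{\epsilon/4}$. By Chebyshev's inequality, w.h.p. at least
$$(1-\delta)\,2n\,e^{-(1+\delta)(k+\rho m)/2n}$$
patterns of $\mathcal M$ are never isolated.

Let $p$ be one of them, and let $W$ be a global minimum reached by a gradient method. The minimum loss is zero, so $N_W(x^-)\le-1$. For every vector $z$,
$$h_{x^-}(z)\le h_{x_p}(z)\le h_{x^-}(z)+\sigma(z\cdot p).$$
Together with Lemma D.1 and (7), this gives
$$N_W(x_p)\le N_W(x^-)+\sum_i\sigma(w_0^{(i)}\cdot p)<0.$$
So $x_p$ is misclassified for each of these patterns. Here we used $k\ge2$, so that zero loss is attainable; for $k=1$ the same argument applies to every iterate of zero loss, which is what "global minimum" means in that case. ∎
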